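# The Price of Robustness in Alternating-Time Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust ATL (rATL) grades the violations of a strategic goal with five truth values, and its decision problems lie in the same complexity classes as those of ATL. In this paper we ask how many states a system needs in order to meet a robust specification. For satisfiable formulas with $n$ subformulas and at most $w$ pairwise disjoint coalitions, where $n$ exceeds a constant multiple of $w$, the worst case is $w!\cdot2^{\Theta(n)}$ states, against $2^{\Theta(n)}$ for ATL. The factorial also affects running time. If $m$ counts propositions and strategic subformulas, then up to polynomial factors ATL satisfiability takes time $2^{O(m)}$, while rATL satisfiability cannot be decided in time $2^{o(m\log m)}$ unless the Exponential Time Hypothesis fails. Finally, we classify all extensions of ATL by finitely many $\omega$-regular modalities: their worst-case model size is $2^{\Theta(n)}$, $w!\cdot2^{\Theta(n)}$, or $2^{\Theta(n\log n)}$.

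## 1 Introduction

Alternating-Time Temporal Logic (ATL) [1] is a standard language for stating what coalitions of agents can achieve. A model of an ATL formula is a mechanism that gives each coalition the prescribed powers, and its states are the memory of that mechanism.

Murano, Neider, and Zimmermann [14] introduced a robust variant, rATL, based on the five-valued semantics of Tabuada and Neider [17]. It records whether a coalition can make an invariant hold always, almost always, infinitely often, at least once, or not at all. They showed that model-checking remains PTime-complete and satisfiability remains ExpTime-complete. These results leave open a question about the systems themselves:

*Does a robust specification need a larger implementation than a classical one?*

*Scenario.* An arbiter settles conflicts among $k$ agents by allowing one party to preempt the other. Nobody can be promised uninterrupted service. We therefore ask for the next best truth value: each agent can ensure that it is preempted only finitely often. The arbiter can achieve this by keeping the agents in a queue. We will see that it cannot remember less than the whole queue.

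**Our Contribution.** Call the largest number of pairwise disjoint nonempty coalitions in a formula its *width* $w$. As in [14], rATL has no until or release operator, and a model may have agents that the formula does not mention.

We show that the worst-case number of states of a smallest model is $w!\cdot2^{\Theta(n)}$ for formulas of size $n\ge cw$, where $c$ is a constant (Theorem 1). Without robustness, or with boundedly many agents, it is $2^{\Theta(n)}$. The factorial thus arises only from the combination of the two.

We also give a satisfiability algorithm whose exponent, as a function of the number of propositions and strategic subformulas, is optimal up to a constant factor under the Exponential Time Hypothesis, ETH (Theorem 2). For implication-free formulas, the only truth value that causes the factorial is the mildest violation, $0111$ (Theorem 3).

Finally, we prove a trichotomy for all extensions of ATL by finitely many $\omega$-regular modalities (Theorem 4). Every such extension with an "almost always" modality pays the factorial. Adding the robust weak until of [15] raises the bound to $2^{\Theta(n\log n)}$, even for a single agent (Corollary 1). The lower-bound proofs for these last two results are in the appendix.

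**Related work.** ATL satisfiability was settled in [6, 19], and our model construction adapts the voting mechanism used in that line of work. The upper bound for rATL in [14] goes through the alternating $\mu$-calculus. At bounded alternation depth, the general constructions for that calculus give models with $2^{O(n\log n)}$ states [9]. For the alternation-free $\mu$-calculus, $2^{O(n)}$ states suffice [10]. Lück [12] determined optimal model sizes for fragments of CTL. We know of no earlier bound for rATL strictly between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

Factorial memory is known from Muller and Streett games, by Dziembowski, Jurdziński, and Walukiewicz [4] and by Horn [8]. Our counting lemma follows Horn's idea of querying pairs, and its proof uses an argument that also appears in Casares et al. [3], whose reduction for Rabin games we adapt. Our queues are latest appearance records [7]. However, rATL has no Streett modality. The new point in the lower bound is that the separate coBüchi abilities of disjoint coalitions combine into a Streett condition. The new point in the upper bound is that only $w+1$ obligations ever need to be ordered.

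## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A *concurrent game structure* has finite sets of states, agents, and actions, a labeling of states by propositions, and a transition function that maps a state and one action per agent to a state. A strategy maps finite state sequences to actions. A coalition $A$ *can enforce* a set of paths from a state if its members have strategies all of whose joint outcomes lie in that set.

**Two-valued logics.** A *modality* is an $\omega$-regular language $L\subseteq(\{0,1\}^r)^\omega$. A *basis* $M$ is a finite set of modalities that contains $\bigcirc$ and $\Box$ and is closed under complement.

The logic ATL$[M]$ has propositions, Boolean connectives, and formulas $⟪A⟫L(\psi_1,\dots,\psi_r)$ for $L\in M$. Such a formula holds if $A$ can enforce that the truth values of $\psi_1,\dots,\psi_r$ along the path spell a word of $L$. We abbreviate $\neg⟪A⟫\overline L(\bar\psi)$ by $⟦A⟧L(\bar\psi)$. We write $\forall$ for $⟪\emptyset⟫$, $\exists$ for $⟦\emptyset⟧$, and $⟪a⟫$ for $⟪\{a\}⟫$.

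The least basis $M_0$ gives ATL. Let $M_1$ be $M_0$ together with $\Diamond\Box$ and its complement. The operators $\Diamond$ and $\Box\Diamond$ are obtained by complementing a modality and negating its argument.

**rATL.** The syntax of rATL is that of ATL with dotted operators $\odot,\dot\Diamond,\boxdot$, and with $\neg,\wedge,\vee,\to,⟪A⟫,⟦A⟧$ all primitive. Its truth values are
$$0000<0001<0011<0111<1111.$$
The value $V(s,\varphi)$ defined in [14] is characterized as follows. For $t>0000$, we have $V(s,\varphi)\ge t$ if and only if $s$ satisfies the ATL$[M_1]$ formula $\varphi_t$, where:

- $p_t=p$, and $(\cdot)_t$ commutes with $\wedge$ and $\vee$;
- $(\neg\varphi)_t=\neg\varphi_{1111}$;
- $(\varphi\to\psi)_t=\bigwedge_{0000<t'\le t}(\neg\varphi_{t'}\vee\psi_{t'})$;
- $(Q\odot\varphi)_t=Q\bigcirc\varphi_t$ and $(Q\dot\Diamond\varphi)_t=Q\Diamond\varphi_t$ for each strategy quantifier $Q$;
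- $(Q\boxdot\varphi)_t$ is $Q\Box\varphi_t$, $Q\Diamond\Box\varphi_t$, $Q\Box\Diamond\varphi_t$, or $Q\Diamond\varphi_t$ for $t=1111$, $0111$, $0011$, or $0001$, respectively.

(The appendix of [14] prints $\neg\varphi_t$ in the negation clause; the semantics requires the clause above.) A *$t$-model* of $\varphi$ is a structure with a state $s$ such that $V(s,\varphi)\ge t$. Formulas without $\boxdot$ take only the values $0000$ and $1111$ and have their classical meaning.

**Measures.** The *size* $n$ of a formula is its number of distinct state subformulas. A subformula is *elementary* if it is a proposition or begins with a strategy quantifier, and $m$ denotes the number of these. The width satisfies $w\le m\le n$. Passing from $\varphi$ to $\varphi_t$ multiplies $m$ by at most four, does not increase $w$, and takes polynomial time when subformulas are shared.

We measure a model by its number of states, not by its transition table. The set of propositions may depend on the formula.

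**Games.** We use the following known facts.

1. A coalition $A$ can enforce a set of paths if and only if it wins the sequential game in which, at each step, $A$ chooses its actions before the other agents do [14, Lemma 1].
2. Finite $\omega$-regular games are determined. In a parity game, each player has one positional strategy that wins from that player's whole winning region [5].
3. Parity games with $N$ vertices and $d$ priorities are solvable in time $(N2^d)^{O(1)}$ [2]. We use the convention that the least recurring priority must be even.
4. A deterministic Streett automaton with $N$ states and $r$ pairs has an equivalent deterministic parity automaton with $N2^{O(r\log r)}$ states [16].

**Three classes of bases.** For a modality $L$, let $L^\bullet$ consist of the words with a set of marked positions such that every suffix starting at a marked position is in $L$. This language is $\omega$-regular. A *one-pair automaton* is a deterministic automaton with state sets $E,F$ that accepts if $E$ is visited finitely often and $F$ infinitely often. A basis $M$ is of

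- *class I* if every $L\in M$ has a deterministic Büchi automaton;
- *class II* if it is not of class I, but every $L^\bullet$ with $L\in M$ has a one-pair automaton;
- *class III* otherwise.

If $L$ has a deterministic Büchi automaton, then so has $L^\bullet$, by the breakpoint construction [13]. The language $\Diamond\Box$ has no such automaton [11], but $(\Diamond\Box)^\bullet$ says "there is no mark, or $\Diamond\Box$ holds" and has a one-pair automaton. Hence $M_0$ is of class I and $M_1$ is of class II.

## 3 Smallest Models of rATL

**Theorem 1.**

1. *If an rATL formula of width $w$ with $m$ elementary subformulas has a $t$-model, then it has one with at most $w!\cdot2^{O(m)}$ states.*
2. *There is a constant $c$ such that for all $w\ge2$ and $n\ge cw$, some rATL formula of width $w$ and size at most $n$ has a $1111$-model, and all its $1111$-models have at least $w!\cdot2^{\Omega(n)}$ states.*

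We begin with the lower bound, which shows what the upper bound has to keep track of.

### 3.1 The Lower Bound

A *duel graph* is a finite nonempty directed multigraph with edge labels $(b,a)\in[k]^2$, read "$b$ strikes $a$". It is *fair* if, on every infinite path, each agent that is struck infinitely often also strikes infinitely often. It is *complete* if, for all $a\ne b$, every vertex has an outgoing edge labeled $(a,b)$ or $(b,a)$.

**Lemma 1.** *In a fair duel graph, for each linear order $\prec$ on $[k]$ there is a vertex all of whose outgoing labels $(b,a)$ satisfy $b\preceq a$. A fair and complete duel graph has at least $k!$ vertices.*

*Proof.* Otherwise there is an infinite path all of whose labels $(b,a)$ satisfy $a\prec b$. Let $a$ be the $\prec$-least agent struck infinitely often on it. Whenever $a$ strikes, it strikes a smaller agent. So $a$ strikes only finitely often, contradicting fairness.

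In a complete graph, the vertex obtained for $\prec$ has an outgoing label $(b,a)$ with $a\neq b$ exactly when $b\prec a$. Hence it determines $\prec$. ∎

Our models store a linear order of the agents, the *queue*, and update it by moving agents to its end. We use the following observation.

> **(Q)** Once agent $a$ has stopped moving, there are at most $k-1$ further steps in which an agent ahead of $a$ moves.

Indeed, each such step decreases the number of agents ahead of $a$, and no step increases it.

The next lemma extracts fairness from the separate abilities of the agents.

**Lemma 2.** *Let $\rho$ contain no $\boxdot$, and consider a $0111$-model of*
$$\forall\boxdot\Big(\rho\wedge\bigwedge_{a\in[k]}⟪a⟫\boxdot p_a\Big).\tag{1}$$
*There are a nonempty successor-closed set $C$ of states satisfying $\rho$ and positional strategies $\sigma_1,\dots,\sigma_k$ such that the following duel graph on $C$ is fair. It has an edge $(b,a)$ from $s$ to $s'$ if $p_a$ fails at $s'$ and some path of positive length from $s$ to $s'$ is consistent with $\sigma_c$ for all $c\in[k]\setminus\{b\}$.*

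*Proof.* Let $C$ be a bottom strongly connected component reachable from the state at which (1) has value at least $0111$. Some path from that state visits every state of $C$ infinitely often. Hence the argument of the outer $\boxdot$ has value at least $0111$ throughout $C$.

So $\rho$ holds on $C$. By Facts 1 and 2, each agent $a$ has a positional strategy $\sigma_a$ that enforces $\Diamond\Box p_a$ from all of $C$.

An infinite path of the duel graph expands into a path of the model. If $a$ strikes only finitely often, a suffix of this path is consistent with $\sigma_a$. Then $p_a$ fails only finitely often, so $a$ is struck only finitely often. ∎

We now formalize the scenario of the introduction. Let $k\ge2$. The proposition $x_a$ says that $a$ is nominated now, and $y_a$ that it was nominated one step ago. The proposition $z$ decides which nominee may strike the other, and $h$ signals a hit. Put
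$$\mathit{str}_a=(z\wedge x_a)\vee(\neg z\wedge y_a),\qquad \mathit{tgt}_a=(z\wedge y_a)\vee(\neg z\wedge x_a).$$
With $P=[k]$, let $\varphi_k$ be formula (1) for
$$\rho=\bigwedge_{a\in[k]}\Big(⟦P⟧\odot x_a\ \wedge\ (x_a\to\forall\odot y_a)\ \wedge\ (\mathit{str}_a\to⟪a⟫\odot h)\ \wedge\ \big(\mathit{tgt}_a\to\forall\odot(h\to\neg p_a)\big)\Big).$$
It has size $O(k)$ and width $k$.

**Proposition 1.** *The formula $\varphi_k$ has a $0111$-model, and each of its $0111$-models has at least $k!$ states.*

*Proof.* Take the agents $0,\dots,k$ and the states $(\prec,x,y,v)$, where $\prec$ is a queue, $x,y\in[k]$, and $v\in[k]\cup\{\bot\}$. At such a state:

- $x_a$ holds iff $x=a$, and $y_a$ holds iff $y=a$;
- $z$ holds iff $x\preceq y$;
- $h$ holds iff $v\ne\bot$, and $p_a$ holds iff $v\neq a$.

The action set is $[k]$. Agent $0$ chooses the next $x$, and the next $y$ is the current $x$. Let $b$ and $a$ be the $\prec$-minimum and $\prec$-maximum of $x,y$. If $b$ plays action $1$, then $b$ moves to the end of the queue and the next $v$ is $a$. Otherwise the queue is unchanged and the next $v$ is $\bot$.

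Then $\rho$ holds everywhere. By (Q), agent $a$ enforces $\Diamond\Box p_a$ by never playing action $1$. So this is a $0111$-model.

Conversely, apply Lemma 2 to any $0111$-model. We show that the duel graph is complete. Fix $s\in C$ and $a\ne b$, and let all agents in $[k]$ follow their strategies for two steps. By the first conjunct of $\rho$, there is an outcome on which $x_a$ holds after one step and $x_b$ after two. The latter state also satisfies $y_a$.

If it satisfies $z$, then it satisfies $\mathit{str}_b$ and $\mathit{tgt}_a$. Agent $b$ can then force $h$, and thus $\neg p_a$, while the others continue with their strategies. This gives an edge $(b,a)$ from $s$. If $z$ fails, we get an edge $(a,b)$ in the same way. Lemma 1 now gives $|C|\ge k!$. ∎

*Proof of Theorem 1.2.* With a fresh proposition $r$, let
$$\psi_k=\forall\odot\forall\boxdot r\ \wedge\ (\forall\boxdot r\to\varphi_k).$$
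If $\psi_k$ has value $1111$, its first conjunct gives $\forall\boxdot r$ a value of at least $0111$. Its second conjunct then does the same for $\varphi_k$. So at least $k!$ states are needed.

Conversely, label all states of the model above by $r$. Add as initial state a copy of one of them, with the same outgoing transitions but without $r$. There $\forall\boxdot r$ has value $0111$ and $\psi_k$ has value $1111$.

It remains to *pad*. Let $\theta_0=\psi_w$ and, with fresh propositions $d_i$, let
$$\theta_i=\exists\odot(\forall\boxdot d_i\wedge\theta_{i-1})\ \wedge\ \exists\odot(\forall\boxdot\neg d_i\wedge\theta_{i-1}).$$
Each step adds a constant number of subformulas and preserves the width. Two copies of a $1111$-model of $\theta_{i-1}$ below a new root give a $1111$-model of $\theta_i$. Conversely, each $1111$-model of $\theta_i$ contains two disjoint successor-closed $1111$-models of $\theta_{i-1}$. For large enough $c$, there is room for $\Omega(n)$ steps. ∎

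*Remark.* Six propositions suffice for the bound $k!$. In $\psi_k$, replace $x_a,y_a,p_a$ by $⟪a⟫\odot x$, $⟪a⟫\odot y$, $⟪a⟫\odot p$. These formulas are two-valued, so the lower bound is unaffected. In the model, give each agent three additional buttons. Let the proposition $x$ hold next exactly if some agent $a$ for which $x_a$ currently holds presses its first button, and treat $y$ and $p$ likewise.

### 3.2 The Upper Bound

We work with a formula $\varphi$ of ATL$[M]$ for an arbitrary fixed basis $M$, and capture its satisfiability by a game. Let $Ag$ consist of the agents in $\varphi$ and a fresh agent $0$.

A *type* is a set $\tau$ of elementary subformulas. It assigns a truth value to every subformula by Boolean evaluation. Each subformula $e=⟪A⟫L(\bar\psi)$ gives rise to two *claims*:

| Claim | Team | Language | Available in $\tau$ if |
|---|---|---|---|
| positive | $A$ | $L$ | $e\in\tau$ |
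| negative | $Ag\setminus A$ | $\overline L$ | $e\notin\tau$ |

We write $L_c$ for the language of a claim $c$. The *$c$-letter* of $\tau$ is the tuple of truth values of $\bar\psi$ in $\tau$. A claim is *universal* if its team is empty.

The game is played by Builder and Refuter. In round $i\ge0$, Builder chooses a type $\tau_i$, where $\tau_0$ must make $\varphi$ true. Refuter then chooses disjoint sets $K_i$ of *kept* claims and $N_i$ of *new* claims such that:

- $K_0=\emptyset$, and $K_i\subseteq K_{i-1}\cup N_{i-1}$ for $i>0$;
- all claims in $N_i$ are available in $\tau_i$;
- the *active* claims, those in $K_i\cup N_i$, have nonempty and pairwise disjoint teams.

All negative teams contain agent $0$. Hence at most one negative claim, and at most $w+1$ claims in total, are active in any round.

A *thread* is a pair $(c,i)$ with $c\in N_i$ and $c\in K_j$ for all $j>i$. Builder wins if the $c$-letters of $\tau_i\tau_{i+1}\cdots$ spell a word of $L_c$ whenever $(c,i)$ is a thread, and also whenever $c$ is universal and available in $\tau_i$.

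**Lemma 3.** *If $\varphi$ is satisfiable, then Builder wins.*

*Proof.* Builder follows a path $s_0s_1\cdots$ in a model and announces the types of its states. When a claim for $⟪A⟫L(\bar\psi)$ is new in round $i$, he fixes a witness at $s_i$. For a positive claim, this is a joint strategy of $A$ enforcing $L$. For a negative claim, it is a strategy of the second player in the sequential game enforcing $\overline L$, which exists by Facts 1 and 2.

The witnesses of the active positive claims prescribe actions for disjoint sets of agents. If no negative claim is active, Builder completes these actions arbitrarily. If the negative claim of a formula with coalition $A$ is active, all prescribed agents belong to $A$. Builder then completes the actions of $A$ arbitrarily and lets the negative witness choose the rest. This determines $s_{i+1}$.

For a thread $(c,i)$, the path from $s_i$ is consistent with the witness of $c$. A universal claim available at $s_i$ holds on all paths from $s_i$. So Builder wins. ∎

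A *referee* is a deterministic parity automaton that reads the rounds $(\tau_i,K_i,N_i)$ and accepts a legal play exactly if Builder wins it.

**Lemma 4.** *If Builder wins and there is a referee with $d$ states, then $\varphi$ has a model with at most $8^md$ states.*

*Proof.* The product of the game and the referee is a parity game. Its Refuter vertices are triples $(\tau,D,q)$, where $D$ is the set of claims active in the preceding round and $q$ is a referee state. Fix a positional winning strategy for Builder.

The states of the model are the Refuter vertices reachable under this strategy, labeled by the propositions in $\tau$. There are at most $2^m4^md$ of them. The agents are $Ag$. The actions are $(c,\mathit{start})$ and $(c,\mathit{keep})$ for each claim $c$, and an idle action.

At $(\tau,D,q)$, an action vector determines two sets:

- $K$ contains the claims $c\in D$ whose entire team plays $(c,\mathit{keep})$;
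- $N$ contains the non-universal claims $c$ available in $\tau$ whose entire team plays $(c,\mathit{start})$.

Each agent plays one action, so $(K,N)$ is a legal move. The successor state is the result of this move and Builder's answer.

We show by induction that a subformula holds at $(\tau,D,q)$ exactly if it is true in $\tau$. Only the case $e=⟪A⟫L(\bar\psi)$ needs an argument. Let $c$ be the claim of $e$ that is available in $\tau$. Let its team, if nonempty, play $(c,\mathit{start})$ once and $(c,\mathit{keep})$ afterwards.

Every outcome, preceded by a finite play reaching the present state, is a play consistent with Builder's strategy. In that play, $c$ is universal or has a thread starting in the present round. By the winning condition and the induction hypothesis, the team enforces $L_c(\bar\psi)$.

If $c$ is positive, this shows that $e$ holds. If $c$ is negative, every joint strategy of $A$ has an outcome in $\overline L(\bar\psi)$, so $e$ fails. In particular, $\varphi$ holds at the initial Refuter vertex. ∎

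**Lemma 5.** *There is a referee with*

1. *$2^{O(m)}$ states and two priorities, if all languages of claims have deterministic Büchi automata;*
2. *$w!\cdot2^{O(m)}$ states and $O(w+1)$ priorities, if $M$ is of class II;*
3. *$2^{O(m\log m)}$ states, for every $M$.*

*Proof.* For each claim $c$, run a deterministic automaton $\mathcal A_c$ for $L_c^\bullet$ on the $c$-letters.

If $c$ is universal, $\mathcal A_c$ runs in every round, and the letter is marked when $c$ is available. Otherwise $\mathcal A_c$ runs only while $c$ is active. It is reset and reads a marked letter when $c$ is new, and it reads an unmarked letter when $c$ is kept.

Together these automata have $2^{O(m)}$ states. Builder wins exactly if the automata of all universal claims and all threads accept. Say that $c$ is *excused* in round $i$ if it is not universal and $c\notin K_i$. A claim is excused only finitely often exactly if it is universal or has a thread.

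For Item 3, take Streett automata and count being excused as a response to every pair of $\mathcal A_c$. This gives a Streett condition with $O(m)$ pairs, and Fact 4 applies.

For Items 1 and 2, take one-pair automata with pairs $(E_c,F_c)$. Builder wins exactly if both of the following hold.

- **(B)** Every claim $c$ is infinitely often excused or in $F_c$.
- **(C)** Every claim $c$ that is universal or has a thread is only finitely often in $E_c$.

Condition (B) is checked by a counter that cycles through the claims and waits for the event of each. It holds exactly if infinitely many cycles are completed. In Item 1 all $E_c$ can be taken empty, so we are done.

For (C), keep the active claims in a list $\lambda_i$ ordered by age: first $K_i$, in the order inherited from $\lambda_{i-1}$, then $N_i$ in a fixed order. There are at most $4^m(w+1)!$ such lists. Define:

- $g_i$ as the length of the longest prefix of $\lambda_{i-1}$ contained in $K_i$, with $g_0=0$;
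- $b_i=0$ if some universal claim $c$ is in $E_c$ after round $i$. Otherwise $b_i$ is the least position $j\ge1$ of $\lambda_i$ whose claim $c$ is in $E_c$, or $\infty$ if there is none.

Suppose the play has $j$ threads. Every entry that is not a thread is eventually dropped, so the threads eventually occupy the first $j$ positions for good. Thus $\liminf g_i\ge j$. Equality holds, since otherwise the entry at position $j+1$ would eventually be kept forever and be another thread.

Consequently, (C) is equivalent to $\liminf b_i>\liminf g_i$. This is the parity condition with priority $\min(2g_i+2,\,2b_i+1)$ in round $i$.

To combine it with (B), store the least priority seen during the current cycle of the counter. Output it when the cycle is completed, and output $2w+5$ in all other rounds. The resulting parity condition holds exactly if (B) and (C) do. Since $w\le m$, the number of states is $w!\cdot2^{O(m)}$. ∎

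*Proof of Theorem 1.1.* The case $t=0000$ is trivial. Otherwise apply Lemmas 3, 4, and 5.2 to the ATL$[M_1]$ formula $\varphi_t$. ∎

### 3.3 rATL Satisfiability

Below, $\mathrm{poly}$ denotes a polynomial in the length of the input. ETH states that for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$.

**Theorem 2.** *Satisfiability is decidable in time $2^{O(m)}\cdot\mathrm{poly}$ for ATL and in time $2^{O(m+w\log(w+1))}\cdot\mathrm{poly}$ for rATL. Assuming ETH, rATL satisfiability is not decidable in time $2^{o(m\log m)}\cdot\mathrm{poly}$.*

The lower bound uses *4-Permutation SAT*. An instance is a set of clauses, each a disjunction of at most four literals $a\prec b$ with $a,b\in[k]$. The question is whether some linear order satisfies all clauses. Assuming ETH, this cannot be decided in time $2^{o(k\log k)}\cdot\mathrm{poly}$ [3, Theorem 3.1].

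*Proof of Theorem 2.* By Lemmas 3 and 4, satisfiability is equivalent to Builder winning the product parity game. Each vertex has $2^{O(m)}$ moves, each computable in polynomial time. Lemma 5 and Fact 3 give the upper bounds.

For the lower bound, take a nonempty instance with exactly four literals per clause, repeating literals if necessary. It has at most $k^8$ distinct clauses. Use $O(\log k)$ propositions whose valuations each name a clause, so that every clause is named.

There are Boolean formulas $\mathit{tgt}_{j,a}$ and $\mathit{str}_{j,a}$ of polynomial length saying that $a$ is the left, respectively right, side of the $j$-th literal of the named clause. Let $\chi$ be formula (1) for
$$\rho=\bigwedge_{j\in[4]}\bigwedge_{a\in[k]}\Big((\mathit{str}_{j,a}\to⟪a⟫\odot h_j)\wedge\big(\mathit{tgt}_{j,a}\to\forall\odot(h_j\to\neg p_a)\big)\Big).$$
It has $O(k)$ elementary subformulas. It suffices to show that $\chi$ has a $0111$-model exactly if the instance is unsatisfiable.

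Suppose there is such a model, and let $\prec$ be any order. In the fair graph of Lemma 2, each literal $a\prec b$ of the clause named at a state yields an outgoing edge $(b,a)$. At the state provided by Lemma 1, all these edges satisfy $b\preceq a$. So the order falsifies the clause named there.

Conversely, suppose every order falsifies a clause. Take states consisting of a queue and truth values for the $h_j$ and $p_a$. Let each state name a clause that its queue falsifies. Each agent chooses whether to strike, and all strikers move to the end of the queue, keeping their relative order.

If the $j$-th literal is $a\prec b$ and $b$ strikes, then $h_j$ holds and $p_a$ fails in the next state. All other $h_j$ fail and all other $p_a$ hold. Then $\rho$ holds everywhere. Every literal $a\prec b$ of the named clause has $b\preceq a$ in the queue. So by (Q), agent $a$ enforces $\Diamond\Box p_a$ by never striking. ∎

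### 3.4 The Expensive Truth Value

Implication compares truth values, so it can pass a requirement from one threshold to another, as in $\psi_k$. Without it, the cost can be attributed to a single value.

**Theorem 3.** *If $t\ne0111$, every implication-free rATL formula that has a $t$-model has one with $2^{O(m)}$ states. For $t=0111$, there are implication-free formulas of size $O(k)$ whose smallest $t$-model has at least $k!$ states.*

*Proof.* All implications in $\varphi_k$ have two-valued arguments and can be written with $\neg$ and $\vee$. This proves the second statement.

For $t\in\{1111,0001\}$ and implication-free $\varphi$, the formula $\varphi_t$ is in ATL$[M_0]$, so Lemmas 3, 4, and 5.1 apply. The case $t=0000$ is trivial.

For $t=0011$, the formula $\varphi_t$ is built from ATL$[M_0]$ formulas by $\wedge$, $\vee$, $Q\bigcirc$, $Q\Diamond$, and $Q\Box\Diamond$. Delete from the game all claims with language $\Diamond\Box$. Builder still wins, and Lemma 5.1 now applies.

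Construct the model of Lemma 4. For the ATL$[M_0]$ subformulas, the induction is unchanged. For the formulas built on top of them, it still shows that truth in the type implies truth at the state. Indeed, the five constructors are monotone, and the claim that is available when $Q\Box\Diamond\psi$ is true in a type has not been deleted. Thus $\varphi_t$ holds at the initial state. ∎

## 4 Beyond rATL

One may ask whether another choice of robust operators would avoid the factorial. For a basis $M$, let $f_M(n,w)$ be the least number such that every satisfiable ATL$[M]$ formula of size at most $n$ and width at most $w$ has a model with at most that many states.

**Theorem 4.** *For every basis $M$ there is a constant $c$ such that, for all $w\geq0$ and $n\ge c(w+1)$,*
$$f_M(n,w)=\begin{cases}2^{\Theta(n)}&\text{if $M$ is of class I,}\\ w!\cdot2^{\Theta(n)}&\text{if $M$ is of class II,}\\ 2^{\Theta(n\log n)}&\text{if $M$ is of class III.}\end{cases}$$
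*The implied constants depend only on $M$.*

The upper bounds are Lemmas 3, 4, and 5. The lower bounds are proved in Appendix A. Since no basis containing $\Diamond\Box$ is of class I, the factorial is present in every such logic that has this modality.

Robust CTL (rCTL), as defined by Nayak et al. [15], includes a robust until and a robust weak until, which rATL omits. The omission matters for model size, as we show in Appendix B.

**Corollary 1.** *For rCTL with robust weak until, the worst-case number of states of a smallest $t$-model, over all $t$ and all formulas of size at most $n$ that have a $t$-model, is $2^{\Theta(n\log n)}$. The same holds for rATL extended by this operator.*

## 5 A Practical Example

Consider $k$ consumers on a power line, and let $p_a$ state that consumer $a$ is supplied. The environment repeatedly brings two consumers into conflict, and the operator must entitle one of them to cut off the other. The formula $\varphi_k$ with value at least $0111$ adds a guarantee: every consumer can secure uninterrupted supply from some point on, whatever the others do.

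A fixed priority list fails, since its last consumer can be cut off again and again. The queue of Proposition 1 succeeds, and a consumer who never cuts anyone off is interrupted at most $k-1$ times. Proposition 1 also shows that every correct operator has a separate state for each of the $k!$ priority lists. For ten consumers, that is at least $3{,}628{,}800$ states.

Now read $r$ in $\psi_k$ as "the generator works". The formula makes the guarantee conditional on the generator always working, and says that the generator can fail only initially. Without the dots, it has a two-state model, because a single initial failure cancels the guarantee. With the dots, that failure only lowers the required value to $0111$, and $k!$ states are necessary.

## 6 Discussion and Future Work

Robustness leaves the complexity classes of ATL unchanged, but it has a cost in memory and, under ETH, in time. In rATL this cost comes from remembering an ordering of disjoint coalitions. When the width is bounded, for instance when all nonempty coalitions intersect pairwise, the bounds have the same form as for ATL.

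Two questions remain open. Our time lower bound is in terms of elementary subformulas and uses a Boolean part of polynomial length. We do not know whether rATL satisfiability can be decided in time $2^{O(n)}\cdot\mathrm{poly}$ for the full size $n$. By Theorem 1, such an algorithm could not list the states of a model. Also, our models use $O(m)$ actions and one additional agent. It would be interesting to determine the analogue of Theorem 4 when both the agents and their actions are prescribed.

## A Proof of the Lower Bounds in Theorem 4

The padding from the proof of Theorem 1.2, without dots, is available in every ATL$[M]$. Applied to a single proposition, it gives the bound $2^{\Omega(n)}$ at width zero. This settles class I, and also class II for $w\le1$.

For the remaining cases we need a form of the loop criteria of Landweber [11] and Wagner [18].

**Lemma 6.** *Let $K$ be $\omega$-regular. If $K$ has no one-pair automaton, there are words $u_*,u_0,u_1,u_2$ of a common length $\ell\ge3$ such that, for all $\alpha\in\{0,1,2\}^\omega$,*
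$$u_*u_{\alpha_1}u_{\alpha_2}\cdots\in K\iff\limsup\alpha\text{ is even}.$$
*If $K$ has no deterministic Büchi automaton, the same holds with $u_*,u_0,u_1$ and $\alpha\in\{0,1\}^\omega$.*

*Proof.* Take a deterministic parity automaton for $K$ with all states reachable. A *loop* is the set of states of a nonempty closed walk. If a loop is covered by rejecting loops that each meet it, their union is a rejecting loop. The same holds for accepting loops.

Let $E$ be the set of states on no accepting loop. Let $F$ be the set of states on no rejecting loop disjoint from $E$. A loop that avoids $E$ and meets $F$ is accepting, and every accepting loop avoids $E$.

Since the pair $(E,F)$ does not recognize $K$, some accepting loop $C_0$ misses $F$. Covering $C_0$ by rejecting loops disjoint from $E$ gives a rejecting loop $C_1\supseteq C_0$ disjoint from $E$. Covering $C_1$ by accepting loops gives an accepting loop $C_2\supseteq C_1$. For the Büchi statement, take $E=\emptyset$ and stop at $C_1$.

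Fix $q\in C_0$ and a word $v$ leading to $q$. Choose words $v_i$ labeling closed walks at $q$ that visit exactly $C_i$. Taking powers, we may assume that they have a common length $d$.

Let $\ell\ge|v|+3d$ be a multiple of $d$, and let $u_*$ be the prefix of $vv_0^\omega$ of length $\ell$. Write $u_*=vv_0^jv'$ with $v_0=v'v''$, and put $u_i=v''v_iv_0^{\ell/d-2}v'$. The states recurring in the run on $u_*u_{\alpha_1}u_{\alpha_2}\cdots$ are exactly those of $C_{\limsup\alpha}$. ∎

Let $k\ge2$. In class II, choose $L\in M$ without a deterministic Büchi automaton, apply Lemma 6 to $L$, and put $P=[k]$. In class III, choose $L\in M$ such that $L^\bullet$ has no one-pair automaton, apply Lemma 6 to $L^\bullet$, and put $P=\emptyset$.

**The rules.** Each state carries a phase in $\{0,\dots,\ell-1\}$, bits $\mathit{first},z,h$, and registers $X,Y,B,T$ with values in $[k]$. A register is read from propositions through a binary decision tree with $k$ leaves. The tests $[X=a]$ are then exclusive and exhaustive, and together they have $O(k)$ subformulas. Let $\Gamma$ state the following rules for all reachable states.

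- **R1.** The phase starts at $0$ and increases modulo $\ell$. This divides each path into *blocks* of length $\ell$. The bit $\mathit{first}$ holds exactly in the first block. The values $B,T,h$ are constant in each block. From phase $1$ to the end of the block $X$ is constant, and from phase $2$ on so is $Y$.
- **R2.** For each $a\in[k]$, the formula $⟦P⟧\bigcirc[X=a]$ holds in phase $0$, and $⟦P⟧\bigcirc[Y=a]$ holds in phase $1$.
- **R3.** In phase $\ell-1$, let $(b,a)$ be $(X,Y)$ if $z$ holds, and $(Y,X)$ otherwise. Then $\forall\bigcirc[B=b]$, $\forall\bigcirc[T=a]$, and $⟪P\cap\{b\}⟫\bigcirc h$ hold.

Each requirement in R3 mentions only one of $a,b$. So $\Gamma$ is an ATL formula of size $O(k)$.

**The tracks.** For each $a\in[k]$, we assign a word to each block.

- In class II, a block is *fresh for $a$* if it satisfies $\mathit{first}$ or $h\wedge[B=a]$. Fresh blocks get $u_*$. The others get $u_1$ if they satisfy $h\wedge[T=a]$, and $u_0$ otherwise.
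- In class III, the first block gets $u_*$. The others get $u_2$ if $B=a$, $u_1$ if $T=a\neq B$, and $u_0$ otherwise.

The concatenation of these words along a path is the *track of $a$*. Its current letter is given by Boolean formulas $\bar\psi_a$, together with a formula $\mathit{mark}_a$ in class III. These need only a constant number of new subformulas for each $a$.

Let $\Theta_k$ be the conjunction of $\Gamma$ and, for all $a\in[k]$,
$$\begin{aligned}&\forall\Box\big((\text{phase }0\wedge\text{fresh for }a)\to⟪a⟫L(\bar\psi_a)\big)&&\text{in class II,}\\&\forall\Box\big(\mathit{mark}_a\to\forall L(\bar\psi_a)\big)&&\text{in class III.}\end{aligned}$$
The second formula says exactly that the track of $a$ is in $L^\bullet$ on every path from the initial state. The formula $\Theta_k$ has size $O(k)$. Its width is $k$ in class II and $0$ in class III.

**Satisfiability.** Let the states store the data above and a queue, with transitions obeying R1 and R3. Agent $0$ chooses $X$ and $Y$, and $z$ holds exactly if $X\preceq Y$. At the end of a block, the next value of $h$ is chosen by the agent $b$ of R3 in class II, and is true in class III. If it is true, $b$ moves to the end of the queue. This structure satisfies $\Gamma$.

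In class II, suppose that from the start of a fresh block, agent $a$ never chooses $h$. Then no later block is fresh for $a$, and by (Q) only finitely many get $u_1$. So its track from that point is in $L$.

In class III, if the track of $a$ has finitely many blocks $u_2$, then $a$ eventually stops moving. By (Q), the track has finitely many blocks $u_1$. So every track is in $L^\bullet$.

Thus $\Theta_k$ is satisfiable in both cases. Now fix any model of $\Theta_k$, with $N$ states and initial state $s_0$.

**Class III.** Form a duel graph on the reachable states of phase $0$. It has an edge $(b,a)$ from $s$ to $s'$ if $s'$ is reached from $s$ in $\ell$ steps and has $B=b$ and $T=a$. By R1–R3, the graph is complete.

Extend any infinite path backwards to $s_0$. If some $a$ were struck infinitely often but struck others only finitely often, its track would have $\limsup\alpha=1$ and would not be in $L^\bullet$. So the graph is fair, and $N\ge k!$ by Lemma 1. Taking $k=\Theta(n)$ gives $2^{\Omega(n\log n)}$.

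**Class II.** Let $\mathcal A$ be a deterministic parity automaton for $L$, with state set $Q$ and initial state $q_I$. For each $a$, take the product of the sequential game for $\{a\}$ with $\mathcal A$ reading the track of $a$. Let $\sigma_a$ be a positional strategy that wins from the whole winning region. By $\Theta_k$, this region contains $(s,q_I)$ whenever $s$ is reachable and begins a block that is fresh for $a$.

Form a duel graph on tuples $(s,q_1,\dots,q_k)$ with $s$ of phase $0$. For $a\ne b$, it has an edge $(b,a)$ to $(s',q_1',\dots,q_k')$ if there is a path of $\ell$ steps from $s$ to $s'$ such that:

- for each $c\ne b$, the path is consistent with $\sigma_c$ started at $(s,q_c)$ and leads to $(s',q_c')$;
- $s'$ satisfies $h$, $B=b$, and $T=a$, and $q_b'=q_I$.

Keep only the vertices reachable from $(s_0,q_I,\dots,q_I)$.

This graph is complete. Given $a\ne b$, let all agents in $[k]$ follow their strategies for $\ell-1\ge2$ steps. By R1 and R2, some outcome ends with $X=a$ and $Y=b$. In the last step, the agent designated by R3 forces $h$ while the others follow their strategies.

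It is also fair. Extend an infinite path backwards to the initial vertex, and suppose that $a$ strikes only finitely often. After its last strike, or from the start if there is none, the play follows $\sigma_a$ from a winning position $(s,q_I)$ that begins a fresh block. No later block is fresh for $a$. Its track from there is therefore a word $u_*u_{\alpha_1}u_{\alpha_2}\cdots\in L$. So $\alpha$ has finitely many ones, and $a$ is struck only finitely often.

Lemma 1 gives $N|Q|^k\ge k!$. Take $k=w$ and apply $\Omega(n)$ padding steps. If the constant in Theorem 4 is large enough, the padding absorbs the factor $|Q|^w$, and we obtain $w!\cdot2^{\Omega(n)}$. ∎

## B Proof of Corollary 1

In [15], each bit of the robust until and of the robust weak until $\dot{\mathsf W}$ is an $\omega$-regular property of the same bit of the two arguments. Hence the translation $\varphi\mapsto\varphi_t$ extends to a larger finite basis, and Theorem 4 gives the upper bound. A formula of rCTL uses only $\forall$ and $\exists$, so the constructed model has one agent and is a Kripke structure.

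For two-valued $\alpha$ and $\beta$, the formula $\alpha\,\dot{\mathsf W}\,\beta$ has value at least $0111$ exactly on the paths satisfying $\Diamond\Box\alpha\vee\Diamond\beta$ [15, Section 3.2]. Take $\Gamma$ with $P=\emptyset$, eliminate its implications, and dot its operators to obtain $\dot\Gamma$. Consider
$$\neg\neg\dot\Gamma\ \wedge\ \forall\boxdot\bigwedge_{a\in[k]}\forall\big(\neg[T=a]\ \dot{\mathsf W}\ [B=a]\big).$$
This formula has size $O(k)$. Its first conjunct has value $1111$ if $\Gamma$ holds and $0000$ otherwise.

The class III queue model of Appendix A is a $0111$-model. Indeed, on a path on which $B=a$ never holds, $T=a$ holds only finitely often by (Q).

Conversely, take any $0111$-model and any path from its initial state. All sufficiently late suffixes of the path satisfy $\Diamond\Box\neg[T=a]\vee\Diamond[B=a]$. So if $T=a$ holds infinitely often, then so does $B=a$. The class III duel graph is therefore fair and complete, and the model has at least $k!$ states. ∎
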